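# How Hard Is an Exact Analysis of Censored Data? Limits of Dimension Reduction for the Kaplan–Meier Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Mouchtaki (2026) express the worst-case regret of the Kaplan–Meier newsvendor policy as an optimization problem in $2K+1$ variables, where $K$ is the number of distinct past inventory levels. We ask whether the dependence on $K$ can be removed. For exact evaluation it cannot. We construct designs on which every nearly worst-case demand distribution has at least $K+1$ support points. We also prove that computing the worst-case regret is NP-hard, and that no algorithm is subexponential in $K$ under the Exponential Time Hypothesis. For approximate evaluation the dependence disappears. On every design, distributions with $\mathrm{poly}(1/\epsilon)$ support points capture a $1-\epsilon$ fraction of the worst-case regret, and polynomially many points are necessary. This yields a polynomial-time approximation scheme.

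## 1 Introduction

A newsvendor who learns from past sales observes demand only up to the inventory that was on the shelf. The standard correction for this censoring is to order the critical quantile of the Kaplan–Meier (KM) estimate of demand. To certify this policy without distributional assumptions, one must find the demand distribution on which it performs worst, given the inventories used to collect the data.

Kumar and Mouchtaki (2026) made this search finite-dimensional. With $K$ distinct inventory levels, their reduction leaves $2K+1$ variables for KM. Equivalently, the adversary needs at most $2K+2$ support points. For the heuristic that treats sales as demand they obtain much more: three points suffice for every $K$.

This difference matters when inventory changes from period to period, since $K$ can then be as large as the sample size. It raises the question of whether KM has a similar low-dimensional structure. We show that the answer depends on whether one wants the worst-case regret exactly or to within a fixed percentage.

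### 1.1 Main Contributions

**Worst-case distributions can require many support points.** For every critical fractile and every $K\ge2$, we construct a design on which a nearly optimal adversary must put mass in all $K+1$ intervals delimited by the inventory levels (Theorem 1). The support bound of Kumar and Mouchtaki is therefore tight up to a factor of two. For small fractiles, three-point distributions can capture less than $54\%$ of the worst-case regret (Proposition 1).

**Exact evaluation is NP-hard.** A large support does not by itself exclude a fast algorithm. We exclude one by encoding three-dimensional matching in the product-limit formula (Theorem 2). The reduction uses polynomially many observations, and the critical fractile can be confined to any prescribed interval.

**Approximate evaluation is dimension-free.** We then show that these obstructions vanish once a fixed relative error is allowed (Theorem 3).

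> *The number of support points needed to capture a $1-\epsilon$ fraction of KM's worst-case regret is polynomial in $1/\epsilon$. It depends on neither the sample size nor the number of inventory levels.*

The error is relative, so the result remains informative when the regret is small. Table 1 summarizes the findings.

| Policy and accuracy | Support points needed | Computation for general $K$ |
|---|---|---|
| Sales-as-demand, exact | at most $3$ | polynomial |
| KM, exact | between $K+1$ and $2K+2$ | NP-hard |
| KM, factor $1-\epsilon$ | $\epsilon^{-\Theta(1)}$ | polynomial for fixed $\epsilon$ |

*Table 1: Requirements on the hardest designs. The first row and the bound $2K+2$ follow from Kumar and Mouchtaki (2026).*

### 1.2 Related Literature

Exact analyses of data-driven newsvendor policies have repeatedly found small worst-case distributions. Two points suffice for order-statistic policies (Besbes and Mouchtaki, 2023), for weighted empirical risk minimization with contexts (Besbes, Ma and Mouchtaki, 2023), and for a class of policies under risk aversion (Besbes and Rieger, 2026). The closest work is Kumar and Mouchtaki (2026), whose model and regret formula we use. We know of no earlier support lower bound, hardness result, or dimension-free reduction for their problem.

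Other work on censored demand concerns statistical rather than computational limits. It includes consistency and asymptotic normality (Huh et al., 2011; Ban, 2020), finite-sample guarantees (Fan et al., 2022; Hssaine and Sinclair, 2024), and multi-period models (Han et al., 2026; Chen et al., 2026). Qin, Sasinowska and Leemis (2022) enumerate the possible values of the KM estimator in small samples. Our Lemma 1 shows that recognizing these values on a given design is NP-hard.

Our proofs borrow several techniques. The hardness reduction adapts the actual and dummy items in Garey and Johnson's (1979) proof for 4-Partition, together with the prime encoding used for Subset Product. The approximation uses the martingale representation of KM (Gill, 1983), Erdős's (1945) antichain argument, and Bernoulli decompositions (Aizenman et al., 2009). Its separation of sparse and Gaussian behavior is in the spirit of Daskalakis and Papadimitriou (2015).

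## 2 Model

**Notation.** We write $y_+=\max\{y,0\}$, $a\wedge b=\min\{a,b\}$, and $\bar q=1-q$. The length of a set $I\subset\mathbb R$ is $|I|$. Fix $\kappa\in(0,1/2)$. Except in Proposition 1, the critical fractile $q$ lies in $[\kappa,1-\kappa]$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and may change between occurrences.

Demand $D$ has distribution $F$ on $[0,1]$. Ordering $a$ costs $\bar q(a-D)_++q(D-a)_+$. The regret $R(a,F)$ is the expected cost of $a$ minus the smallest achievable expected cost.

A *design* $\boldsymbol x$ lists one inventory per observation, in the order $1\ge x_1\ge\dots\ge x_n\ge0$. It has $K$ distinct values, and we set
$$M(z)=\#\{i:x_i\ge z\}.$$
For independent $D_i\sim F$, the decision-maker sees each sale $D_i\wedge x_i$ and whether $D_i\le x_i$. When $D_i\le x_i$, the demand is *uncensored*.

Let $d_y$ be the number of uncensored demands equal to $y$, and let $r_y$ be the number of sales at least $y$. The estimate of Kaplan and Meier (1958) and the resulting order are
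$$\hat S(z)=\prod_{y\le z:\ d_y>0}\Big(1-\frac{d_y}{r_y}\Big),\qquad \hat a=\inf\{z\in[0,1):\hat S(z)\le\bar q\},$$
with $\hat a=1$ if the set is empty. Lemma 1 of Kumar and Mouchtaki (2026) gives the expected regret as
$$\rho_q(F):=\mathbb E\,R(\hat a,F)=\int_0^1\Big[\mathbb P(\hat S(z)>\bar q)\,(F(z)-q)+(q-F(z))_+\Big]dz.\tag{1}$$
The integrand lies in $[0,1]$.

Let $\mathsf{Reg}_q(\boldsymbol x)=\sup_F\rho_q(F)$. Let $\mathsf{Reg}^{(N)}_q(\boldsymbol x)$ be the same supremum over distributions supported on at most $N$ points. Theorem 3 of Kumar and Mouchtaki, whose variables are the $2K+1$ levels of a step CDF, gives
$$\mathsf{Reg}_q(\boldsymbol x)=\mathsf{Reg}^{(2K+2)}_q(\boldsymbol x).\tag{2}$$

## 3 A Lower Bound on the Support of Worst-Case Distributions

In this section we construct designs that force the adversary to use many support points. We begin with a regime in which the mechanism is simple, and then reproduce it at an arbitrary fractile.

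### 3.1 Small Critical Fractiles

If $q\le1/n$, KM orders the smallest uncensored demand, and orders $1$ if there is none. The adversary wants to accumulate mass without any of it being observed. At a point $z$ it can hide mass of order $1/M(z)$. Each drop in $M$ therefore makes room for another support point.

**Proposition 1.** *Let $\omega_0=0$ and $\omega_{j+1}=e^{\omega_j-1}$. For every $N\ge1$,*
$$\inf_{q\in(0,1),\ \boldsymbol x}\ \frac{\mathsf{Reg}^{(N)}_q(\boldsymbol x)}{\mathsf{Reg}_q(\boldsymbol x)}\ \le\ \omega_{N-1}\ \le\ 1-\frac1N.$$

The bound for three points is $\omega_2\approx0.531$. Thus a restriction that is lossless for sales-as-demand can miss almost half of KM's worst-case regret.

### 3.2 General Construction

**Definition 1 (Staircase design).** Take integers $n>M_1>\dots>M_J>M_{J+1}=0$ and levels $0<y_0<\dots<y_J<y_{J+1}=1$. The staircase design has $n-M_1$ observations at $y_0$ and $n_j=M_j-M_{j+1}$ observations at $y_j$ for $1\le j\le J$. Its *intervals* are $I_0=[0,y_0]$ and $I_j=(y_{j-1},y_j]$ for $1\le j\le J+1$.

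**Proposition 2.** *Suppose $M_1\ge C$, $M_J>M_1/2$ and $n=M_1^{16}$. One can choose the levels, with $1-y_J\ge n^{-2}$, so that every $F$ with $\rho_q(F)\ge\mathsf{Reg}_q(\boldsymbol x)-n^{-2}$ has the following properties:*

1. *Each of $I_0,\dots,I_{J+1}$ has probability at least $1/n$.*
2. *$F(y_1)\ge q+1/n$.*

*For rational $q$, the levels are rational and computable in time polynomial in $n$ and the bit length of $q$.*

We make $I_0$ so long that the adversary must bring $F(y_0)$ close to $q$. The estimate at $y_0$ is then so close to its threshold that one more uncensored demand makes KM stop, as in Section 3.1. On the remaining intervals the adversary approximately solves a dynamic program. We choose their lengths so that its solution is strictly increasing.

Taking $J=K-1$, $M_1=\max\{2K,\lceil C\rceil\}$ and $M_j=M_1-j+1$ gives our first result.

**Theorem 1.** *For every $K\ge2$, there is a design with $K$ distinct levels and $n\le CK^{16}$ observations on which*
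$$\mathsf{Reg}^{(K)}_q(\boldsymbol x)\le\mathsf{Reg}_q(\boldsymbol x)-n^{-2}.$$
*In particular, the bound $2K+2$ in (2) cannot be lowered below $K+1$. Capturing a $1-\epsilon$ fraction of the worst-case regret on all designs requires at least $c\,\epsilon^{-1/32}$ points.*

## 4 Hardness of Exact Worst-Case Evaluation

Fix an interval $[q_1,q_2]\subset[\kappa,1-\kappa]$ with $q_1<q_2$. Constants in this section and its proofs may depend on this interval.

An instance of *KM-Regret* consists of a rational $q\in[q_1,q_2]$, a list of $n$ rational inventories, and an integer $b$ in unary. The task is to compute $\mathsf{Reg}_q(\boldsymbol x)$ to within $2^{-b}$.

For fixed $K$, the reduction of Kumar and Mouchtaki maximizes a piecewise polynomial in a fixed number of variables. This takes polynomial time by standard methods (Basu, Pollack and Roy, 2006). Their Theorem 2 gives the same conclusion for sales-as-demand with arbitrary $K$. The required precision is therefore not an obstacle in itself.

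**Theorem 2.** *Three-dimensional matching with $t$ triples reduces in polynomial time to two instances of KM-Regret with $K=2t+1$. Hence KM-Regret is NP-hard. Under the Exponential Time Hypothesis, it has no algorithm whose running time is $2^{o(K)}$ times a polynomial in the input size.*

The two instances share a design and have slightly different fractiles. KM acts differently in them only when its estimate equals $\bar q$ exactly. The next lemma makes this possible precisely when a perfect matching exists.

**Lemma 1.** *From a matching instance with $t$ triples, one can compute in polynomial time sizes $n,M_1,\dots,M_J$ and a fractile $q$ in the middle third of $[q_1,q_2]$. The sizes satisfy the hypotheses of Proposition 2, $J=2t$, $n$ is polynomial in $t$, and $n!\,q$ is an integer. On every staircase design with these sizes:*

1. *If $\hat S(z)=\bar q$ for some data and some $z<1$, then $z>y_{J-1}$ and a perfect matching exists.*
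2. *If a perfect matching exists, some assignment of the $n$ demands to the intervals forces $\hat S(z)=\bar q$ for all $z\in[y_J,1)$.*

Lemma 1 alone would not suffice, since the adversary might give the relevant data probability zero. Proposition 2 prevents this. It also ensures that the change in KM's order increases regret.

## 5 A Dimension-Free Approximation of Worst-Case Regret

We now show that a fixed relative error removes the dependence on $K$.

**Theorem 3.** *For every design, every $\epsilon\in(0,1)$ and every $N\ge C\epsilon^{-56}$,*
$$\mathsf{Reg}^{(N)}_q(\boldsymbol x)\ge(1-\epsilon)\,\mathsf{Reg}_q(\boldsymbol x).$$

**Corollary 1.** *For each fixed $\epsilon>0$, a polynomial-time algorithm takes any rational $q\in[\kappa,1-\kappa]$ and rational design and returns a distribution $F$, together with its regret, such that $\rho_q(F)\ge(1-\epsilon)\mathsf{Reg}_q(\boldsymbol x)$.*

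We have not optimized the exponent, and the algorithm is not meant for practical use. The main difficulty in proving the theorem is the one exploited in Section 4. The KM estimate is discrete, so moving it slightly can change the order with substantial probability. We must approximate its distribution at every scale.

### 5.1 Kaplan–Meier on the Quantile Scale

A *profile* is a nonincreasing, left-continuous function $m:(0,1)\to\{0,\dots,n\}$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Observation $i$ has an *event* at time $U_i$ if $i\le m(U_i)$. Define
$$Y(u)=\#\{i\le m(u):U_i\ge u\},\qquad S_m(u)=\prod_{\text{events }U_i\le u}\Big(1-\frac1{Y(U_i)}\Big).$$
Let $T$ be the first time that $S_m\le\bar q$, with $T=1$ if there is none.

Let $F$ have finite support and lower quantile function $Q$, with the convention $Q(1)=1$. Set $D_i=Q(U_i)$ and $m=M\circ Q$. Events then correspond to uncensored demands. The factors belonging to one support point telescope, so $\hat S(z)=S_m(F(z))$. Consequently $\hat a=Q(T)$ and
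$$R(\hat a,F)=\phi(T),\qquad \phi(u):=R(Q(u),F)=\int_q^u\big(Q(u)-Q(r)\big)\,dr.\tag{3}$$

The next lemma turns approximations of probabilities into relative approximations of expected regret.

**Lemma 2.** *Let $W=\sup_{z\in[0,1]}(1-z)/\sqrt{1+M(z)}$. Then $\mathsf{Reg}_q(\boldsymbol x)\ge cW$. For every finitely supported $F$ and every $L\ge1$,*
$$\mathbb P(\phi(T)>LW)\le C/L^2.$$

### 5.2 Randomized Rounding of the Demand Distribution

Partition $(0,1)$ into finitely many *cells* of the form $(\alpha,\beta]\cap(0,1)$. For a cell $I$, let $\nu_I$ be the image under $Q$ of Lebesgue measure on $I$. Consider the nonnegative measures on the support of $\nu_I$ that agree with it on the integrals of
$$1,\qquad z,\qquad M(z),\qquad 1/\max\{M(z),1\}.$$
They form a polytope whose vertices have at most four support points. Independently across cells, choose a random vertex $\nu_I'$ with mean $\nu_I$, and set $F'=\sum_I\nu'_I$. Primes denote objects associated with $F'$.

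The supports of successive cells are ordered, so $Q'$ maps Lebesgue measure on $I$ to $\nu'_I$. Hence, on each cell $I$:

- **(R1)** $Q'$ and $m'$ take only values that $Q$ and $m$, respectively, take on $I$.
- **(R2)** The integrals of $Q$, $m$ and $1/\max\{m,1\}$ are preserved in every realization.
- **(R3)** For each integer $h$, the length of $\{u\in I:m(u)=h\}$ is preserved in expectation.

**Proposition 3.** *Let $1/\delta\ge C$ be an integer and let $F$ have finite support. There are a set $\mathcal B$ of $O(\delta^{-28})$ points and, for each $t\in(0,1]$, a set $\mathcal B_t$ of $O(\delta^{-9})$ points with the following property. If the cell endpoints include $\mathcal B\cup\mathcal B_t$, then*
$$\big|\mathbb P(S_{m'}(t)\le\bar q)-\mathbb P(S_m(t)\le\bar q)\big|\le C\delta,$$
*where the first probability also averages over the rounding.*

The proof splits the KM product at a time after which the expected number of events is bounded. By (R3), the late factors are preserved in total variation. The early factors are either negligible or approximately Gaussian, and (R2) nearly preserves their variance. Finally, the late events spread the estimate enough that the remaining errors rarely move it across the threshold.

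## 6 Conclusion

The number of inventory levels in the reduction of Kumar and Mouchtaki is intrinsic to an exact analysis of Kaplan–Meier, both for the size of worst-case distributions and for computation. It ceases to matter at any fixed relative accuracy.

Several questions remain. The exponents in our upper and lower bounds on support size are far apart. Our hardness proof treats $q$ as an input and uses an exponentially small gap. It leaves open exact evaluation at a single fixed fractile, as well as an approximation scheme polynomial in both $n$ and $1/\epsilon$.

## A Proofs of Results in Section 3

**Proof of Proposition 1.** Fix $J$ and let the integer $H$ tend to infinity. Set
$$M_j=H^{J+1-j}\ \ (1\le j\le J),\qquad \Sigma=\sum_{j=1}^JM_j,\qquad y_j=\frac{M_1+\dots+M_j}{\Sigma},$$
with $M_{J+1}=0$ and $y_0=0$. Put $M_j-M_{j+1}$ observations at $y_j$, so that $n=M_1$, and take $q=n^{-2}$. One uncensored demand makes KM stop, so (1) gives
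$$\Sigma\,\rho_q(F)=\Sigma\int_0^1F(z)\prod_i\big(1-F(z\wedge x_i)\big)\,dz+o(1),$$
uniformly in $F$. Choose $z_j\in(y_{j-1},y_j)$ at which the integrand is at least its average over that interval. With $c_j=M_jF(z_j)$,
$$\Sigma\,\rho_q(F)\le\sum_jc_j\exp\Big(-(1-1/H)\sum_{l\le j}c_l\Big)+o(1).$$

Given a sequence of $N$-point distributions, pass to a subsequence along which each $c_j$ converges in $[0,\infty]$. Terms whose $c_j$ tends to $0$ or $\infty$ vanish. For the other indices, the values $F(z_j)$ are eventually distinct and in $(0,1)$, so there are at most $N-1$ such indices. Since $\max_{a\ge0}e^{-a}(a+\omega)=e^{\omega-1}$ for $\omega\in[0,1]$, backward induction gives $\limsup\Sigma\,\mathsf{Reg}_q^{(N)}\le\omega_{N-1}$.

Now take $F=(1-\omega_{J-j})/M_j$ on the $j$th interval, with jumps arbitrarily close to the right of each $y_{j-1}$ and the remaining mass at $1$. This is nondecreasing for large $H$, and it gives $\liminf\Sigma\,\mathsf{Reg}_q\ge\omega_J$. The first inequality follows because $\omega_J\uparrow1$. Finally, $1-e^{-d}\ge d/(1+d)$ gives $1-\omega_j\ge1/(j+1)$ by induction. ∎

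**Proof of Proposition 2.** Let $\eta=n^{-1/3}$. All estimates below are uniform as $M_1\to\infty$.

*Step 1: Choice of the levels.* Let $\gamma_j=1/(2M_j+2)$, so that $\gamma_j<1/M_1$ for $j\le J$. Set $V_{J+1}=1$ and $\ell_{J+1}=1/\bar q$. For $j=J,\dots,1$, define
$$\ell_j=\frac{2n_jV_{j+1}}{(1-\gamma_j)^{M_{j+1}}},\qquad b_j(a)=\ell_j\,a(1-a)^{M_j}+V_{j+1}(1-a)^{n_j},\qquad V_j=b_j(\gamma_j).$$
Differentiation gives
$$b_j'(a)=n_jV_{j+1}(1-a)^{n_j-1}\Big[\Big(2-\frac a{\gamma_j}\Big)\Big(\frac{1-a}{1-\gamma_j}\Big)^{M_{j+1}}-1\Big].$$
The bracket is at least $1-a/\gamma_j$ on $[0,\gamma_j]$, at most $1-a/\gamma_j$ on $[\gamma_j,2\gamma_j]$, and negative afterwards. Also $(1-a)^{n_j-1}\ge1/e$ on $[0,2\gamma_j]$. Hence $V_j\ge b_j(0)=V_{j+1}\ge1$, and
$$V_j-b_j(a)\ge\frac{M_1}{2e}\min\{|a-\gamma_j|,\gamma_j\}^2\qquad(0\le a\le1).\tag{4}$$
Moreover,
$$V_j=V_{j+1}(1-\gamma_j)^{n_j}(1+2n_j\gamma_j)\le V_{j+1}e^{n_j\gamma_j}.$$
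Thus $V_1\le e$ and $\ell:=\sum_{j=1}^{J+1}\ell_j\le CM_1$. Choose
$$y_0=1-\frac1n,\qquad y_j-y_{j-1}=\frac{\ell_j}{n\ell}.$$
Then $1-y_J\ge n^{-2}$, and these formulas establish the computability claim.

*Step 2: A dynamic program.* For any $F$, write
$$f=F(y_0),\qquad g(z)=F(z)-f,\qquad g_j=g(y_j),\qquad \Pi_j=\prod_{1\le l<j}(1-g_l)^{n_l},$$
and define
$$G(F)=\sum_{j=1}^{J+1}\frac{\ell_j\Pi_j}{|I_j|}\int_{I_j}g(z)(1-g(z))^{M_j}\,dz.$$
For $j\le J$, choose a point of $I_j$ at which the integrand is at least its average. Let $a_j\le g_j$ be the value of $g$ there, and put
$$\Delta_j=\big[V_j-b_j(a_j)\big]+V_{j+1}\big[(1-a_j)^{n_j}-(1-g_j)^{n_j}\big].$$
Both brackets are nonnegative. The $j$th term of $G$ is at most $\Pi_jV_j-\Pi_{j+1}V_{j+1}-\Pi_j\Delta_j$, and the last term is at most $\Pi_{J+1}(1-f)/\bar q$. Therefore
$$G(F)\le V_1-\sum_{j=1}^J\Pi_j\Delta_j+O(\eta)\qquad\text{if }f\ge q-\eta.\tag{5}$$

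Conversely, if $|f-q|\le\eta$, we can change $F$ to the right of $y_0$ so that $G\ge V_1-O(\eta)$. To do so, take $g=\gamma_j$ on $I_j$ and $F=1$ on $I_{J+1}$, with jumps sufficiently close to the left endpoints. Call the result the *completion* of $F$.

*Step 3: Relating $G$ to regret.* Let
$$p(f)=\mathbb P(\mathrm{Bin}(n,f)<qn),\qquad \psi(f)=p(f)(f-q)+(q-f)_+.$$
On $I_0$, the estimate $\hat S$ is the empirical survival function of the demands. We claim that, for $f\ge q-\eta$,
$$\rho_q(F)=\int_0^{y_0}\psi(F(z))\,dz+\frac{p(f)G(F)+O(M_1^2\eta)}{n\ell}.\tag{6}$$

Fix $z\in I_j$ with $j\ge1$. Let $A_z$ be the event that no uncensored demand lies in $(y_0,z]$, so that $\mathbb P(A_z)=\Pi_j(1-g(z))^{M_j}$. Since $\ell\le CM_1$, it suffices to show that the integrand in (1) is $p(f)g(z)\mathbb P(A_z)+O(M_1\eta)$.

If $f>q+\eta$, both $p(f)$ and that integrand are at most $e^{-2n\eta^2}$ by Hoeffding's inequality.

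If $|f-q|\le\eta$, the integrand is $g(z)\mathbb P(\hat S(z)>\bar q)+O(\eta)$. On $A_z$ we have $\hat S(z)=\hat S(y_0)$. Off $A_z$ we have $\hat S(z)\le(1-1/M_1)\hat S(y_0)$, and this bound exceeds $\bar q$ with probability $O(M_1^2/n)$ by Chebyshev's inequality. The event $A_z$ depends only on the first $M_1$ demands. Conditioning on them changes $\mathbb P(\hat S(y_0)>\bar q)=p(f)$ by $O(M_1/\sqrt n)$, because each point probability of $\mathrm{Bin}(n-M_1,f)$ is $O(1/\sqrt n)$. This proves (6).

*Step 4: Nearly optimal distributions.* Let $f^*$ maximize $\psi$. By the Berry–Esseen theorem, $\psi(f^*)\ge\psi(q+n^{-1/2})\ge c/\sqrt n$. Hoeffding's inequality gives $\psi(f)\le|f-q|e^{-2n(f-q)^2}$. It follows that $|f^*-q|\le C/\sqrt n$, and Berry–Esseen then gives $p(f^*)\ge c$.

Let $\rho_q(F)\ge\mathsf{Reg}_q-n^{-2}$. If $f<q-\eta$, then $\rho_q(F)\le e^{-2n\eta^2}+1/n$, which contradicts $\mathsf{Reg}_q\ge y_0\psi(f^*)$. Thus (5) and (6) apply.

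Compare $F$ with the completion of a CDF equal to $f^*$ on $I_0$. By (6),
$$p(f)G(F)\ge p(f^*)V_1-O(M_1^2\eta)\ge c.$$
Since $G(F)\le C$, we obtain $p(f)\ge c$, and hence $f\le q+\eta$. Comparing $F$ with its own completion now gives $G(F)\ge V_1-O(M_1^2\eta)$. By (5),
$$\sum_j\Pi_j\Delta_j=O(M_1^2\eta)=O(M_1^{-10/3}).$$

We show by induction that $g_j=\gamma_j+o(M_1^{-2})$, uniformly in $j$. If $g_l\le2\gamma_l$ for all $l<j$, then $\Pi_j\ge(1-2/M_1)^{M_1}\ge c$, so $\Delta_j=O(M_1^{-10/3})$. Inequality (4) gives $|a_j-\gamma_j|=O(M_1^{-13/6})$. Also
$$\Delta_j\ge(1-a_j)^{n_j-1}(g_j-a_j)\ge(g_j-a_j)/e.$$
This gives the asserted estimate, and in particular $g_j\le2\gamma_j$.

Finally, $\gamma_{j+1}-\gamma_j\ge1/(8M_1^2)$, $\gamma_1\ge1/(4M_1)$ and $\gamma_J<1/M_1$. Together with $|f-q|\le\eta$, these bounds give both conclusions. ∎

## B Proofs of Results in Section 4

An instance of three-dimensional matching has three disjoint sets of size $r$ and $t$ distinct triples, each containing one element of each set. It asks whether some of the triples partition the elements. We may assume that every element $e$ belongs to $\deg(e)\ge1$ triples, so $r\le t$. We use two known results.

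- The problem is NP-complete (Garey and Johnson, 1979). Under the Exponential Time Hypothesis it has no $2^{o(t)}$-time algorithm (Jansen, Land and Land, 2016).
- For all sufficiently large $y$, the interval $[y,y+y^{2/3}]$ contains a prime (Ingham, 1937).

**Proof of Lemma 1.**

*Step 1: Weights.* Number the sets $h=0,1,2$. For $1\le i\le r$, give the $i$th element $e$ of set $h$ the *actual weight* $w_e=8i(3r+1)^h$. Its *dummy weight* $w'_e$ is $w_e+1$ if $h\in\{0,1\}$ and $w_e-2$ if $h=2$. All these weights are distinct and $O(t^3)$. Let $W_1>\dots>W_t$ be the total actual weights of the triples. They are distinct multiples of $8$.

We claim that three weights, with repetition allowed, sum to $W_l$ exactly when they are the three actual weights or the three dummy weights of triple $l$. Suppose they sum to $W_l$. Their offsets from the actual weights sum to a multiple of $8$ in $[-6,3]$, hence to zero. Addition in base $3r+1$ has no carries, so the underlying elements are those of triple $l$. A subcollection of the offsets $1,1,-2$ sums to zero only if it is empty or complete. The converse is immediate.

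*Step 2: Primes.* Let $H=Ct^6$ for a sufficiently large integer $C$. Choose primes
$$\begin{aligned}
\pi_e&\in H^4+H^3[w_e,\ w_e+0.01], & \pi'_e&\in H^4+H^3[w'_e,\ w'_e+0.01],\\
M_{2l-1}&\in H^{12}+H^{11}[W_l+0.3,\ W_l+0.4], & M_{2l}&\in H^{12}+H^{11}[W_l-0.4,\ W_l-0.3],\\
\chi_l&\in H^{12}+H^{11}[W_l-1,\ W_l-0.9].
\end{aligned}$$
They exist by Ingham's theorem and have polynomial size, so trial division finds them. The $M_j$ decrease, $M_{2l+1}<\chi_l<M_{2l}$, and all of $M_1,\dots,M_J,\chi_1,\dots,\chi_t$ exceed $M_1/2$.

Call the primes $\pi_e,\pi'_e$ *small*. A product of three small primes with total weight $w$ lies in $H^{12}+H^{11}[w,w+0.04]$, since the higher-order terms are $O(t^6H^{10})$. Products of fewer than three are below $M_J$, and products of more than three exceed $M_1$. By Step 1, the only products of small primes in $[M_{2l},M_{2l-1}]$ are
$$\prod_{e\in\text{triple }l}\pi_e\qquad\text{and}\qquad\prod_{e\in\text{triple }l}\pi'_e.\tag{7}$$

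Set $n=M_1^{16}$ and
$$A=\prod_e\pi_e(\pi'_e)^{\deg(e)-1}\prod_{l=1}^t\chi_l,\qquad \bar q=\frac Pn\cdot\frac A{M_1\cdots M_J},$$
where $P$ is a prime to be chosen. The integer $A$ has $3t$ small prime factors, so $A/(M_1\cdots M_J)=1+O(t^4/H)$. For large $C$ we can therefore choose $P$ so that $q$ lies in the middle third of $[q_1,q_2]$. This choice satisfies $M_1<P<n$ and $n/P<H^4$. Since $n,M_1,\dots,M_J$ are distinct and at most $n$, the number $n!\,q$ is an integer.

*Step 3: Proof of part 1.* Observations are censored only at right endpoints of intervals, so the KM factors within each interval telescope. Hence
$$\hat S(z)=\frac{s_0}n\prod_j\frac{s_j}{R_j}.$$
Here $n-s_0$ counts the demands in $I_0\cap[0,z]$, $R_j\le M_j$ counts the sales exceeding $y_{j-1}$, and $R_j-s_j$ counts the uncensored demands in $I_j\cap[0,z]$. The product is over $1\le j\le J$ with $y_{j-1}<z$ and $R_j>0$. Note that $R_j\ge s_j\ge R_{j+1}$.

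If $\hat S(z)=\bar q$, all numerators are positive and
$$s_0\,\Big(\prod_js_j\Big)M_1\cdots M_J=PA\prod_jR_j.$$
Each $M_j$ is a prime that does not divide $PA$ and exceeds $M_1/2$. It must therefore equal one of the $R_l$. Thus all $J$ factors are present, so $z>y_{J-1}$. Monotonicity gives $R_j=M_j$, and hence $M_{j+1}\le s_j\le M_j$.

Since $P>M_1$, the prime $P$ divides $s_0$. The quotient $s_0/P$ divides $A$ and is smaller than every prime factor of $A$. Hence $s_0=P$ and $\prod_js_j=A$.

Each $\chi_l$ divides some $s_j$ and, because $\chi_l>M_1/2$, equals it. The range of $s_j$ forces $j=2l$. Each remaining factor $s_{2l-1}$ is then one of the two products in (7). Every $\pi_e$ occurs exactly once in $A$, so the triples that use the first product form a perfect matching.

*Step 4: Proof of part 2.* Given a perfect matching, let $s_{2l}=\chi_l$. Let $s_{2l-1}$ be the first product in (7) if triple $l$ is in the matching, and the second otherwise. Then $\prod_js_j=A$ and $0\le M_j-s_j\le n_j$.

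Assign $n-P$ of the observations with inventory $y_0$ to $I_0$. For each $1\le j\le J$, assign $M_j-s_j$ of those with inventory $y_j$ to $I_j$. Assign all others to $I_{J+1}$. Then $R_j=M_j$ for every $j$, and $\hat S=\bar q$ on $[y_J,1)$. ∎

**Proof of Theorem 2.** Take the sizes and fractile from Lemma 1, and the levels from Proposition 2. Let $\zeta=n^{-2n}$.

Every value of $\hat S$ is a product of distinct factors $(i-1)/i$ with $i\le n$, so it is a multiple of $1/n!$. The same is true of $\bar q$. Thus $\hat S>\bar q-\zeta$ exactly when $\hat S\ge\bar q$, and (1) gives
$$\Big|\rho_{q+\zeta}(F)-\rho_q(F)-\int_0^1\mathbb P(\hat S(z)=\bar q)\,(F(z)-q)\,dz\Big|\le\zeta.$$

If there is no perfect matching, the integral vanishes for every $F$. Hence $\mathsf{Reg}_{q+\zeta}-\mathsf{Reg}_q\le\zeta$.

Suppose there is a perfect matching, and take any $F$ with $\rho_q(F)\ge\mathsf{Reg}_q-n^{-2}$. The integrand vanishes for $z\le y_{J-1}$. Beyond that point, $F(z)-q\ge1/n$ by Proposition 2 and $J\ge2$. The assignment in Lemma 1 has probability at least $n^{-n}$, and $1-y_J\ge n^{-2}$. The integral is therefore at least $n^{-n-3}$. Letting $\rho_q(F)$ approach its supremum gives
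$$\mathsf{Reg}_{q+\zeta}-\mathsf{Reg}_q\ge n^{-n-3}-\zeta\ge10\zeta.$$
Two evaluations with $b=\lceil2n\log_2n\rceil$ distinguish the cases. The design has $K=J+1=2t+1$ levels. ∎

## C Proofs of Results in Section 5

Throughout this appendix, $v=(1+q)/2$ and $\mu(u)=(1-u)m(u)$. Note that $Y(u)\sim\mathrm{Bin}(m(u),1-u)$.

### C.1 Moment and Tail Bounds

**Lemma 3.** *For every profile $m$ and every $0<s\le v$,*
$$\mathbb E\big(S_m(s)-(1-s)\big)^2\le C\int_0^s\frac{du}{1+m(u)}.\tag{8}$$
*If $m(s)\ge k\ge1$, there are centered variables $\xi_i$, each a function of $U_i\wedge s$, such that*
$$\mathbb E\Big|\frac{S_m(s)}{1-s}-1+\sum_i\xi_i\Big|\le\frac Ck,\qquad|\xi_i|\le\frac Ck,\qquad\operatorname{Var}\xi_i\le\frac{\sigma_m^2}k,\tag{9}$$
*where*
$$\sigma_m^2:=\sum_i\operatorname{Var}\xi_i=\int_0^s\frac{du}{(1-u)^2m(u)}.$$

**Proof.** The processes
$$\mathcal M_i(u)=\mathbf 1\{i\text{ has an event in }(0,u]\}-\int_0^u\frac{\mathbf 1\{i\le m(r),\ U_i\ge r\}}{1-r}\,dr$$
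are independent martingales. Their sum $\mathcal M$ has predictable variation $\int Y(r)\,dr/(1-r)$. Put $Z(u)=S_m(u)/(1-u)$, which is bounded on $[0,v]$. The product rule gives
$$Z(s)-1=-\int_0^s\frac{Z(u-)\mathbf 1\{Y(u)>0\}}{Y(u)}\,d\mathcal M(u)+\int_0^s\frac{Z(u)\mathbf 1\{Y(u)=0\}}{1-u}\,du.$$
For $u\le v$, we have $\mathbb E[\mathbf 1\{Y>0\}/Y]\le C/(1+m(u))$ and $\mathbb P(Y=0)\le v^{m(u)}$. The martingale isometry now gives (8).

Set $\xi_i=\int_0^sd\mathcal M_i/\mu$. Then $|\xi_i|\le C/k$ and
$$\operatorname{Var}\xi_i=\int_0^s\frac{\mathbf 1\{i\le m(u)\}}{\mu(u)^2}\,du,$$
which gives both variance statements.

Let $h=Z(u-)\mathbf 1\{Y>0\}/Y-1/\mu$. When $Y\ge\mu/2$,
$$h^2Y\le\frac{4(Z(u-)-1)^2}{\mu}+\frac{4(Y-\mu)^2}{\mu^3}.$$
The event $Y<\mu/2$ has probability at most $e^{-\mu/8}$, and $h^2Y\le C$ on it. Using (8), we obtain $\mathbb E[h^2Y]\le C/m(u)^2$. Thus $\int_0^sh\,d\mathcal M$ has $L^2$ norm at most $C/k$. The drift integral has mean at most $Cv^k\le C/k$, which proves (9). ∎

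**Proof of Lemma 2.** Fix $z<1$, and put mass $q+\bar q/(2\sqrt{1+M(z)})$ at $z$ and the rest at $1$. KM orders $1$ if $M(z)=0$, or if fewer than $qM(z)$ of the first $M(z)$ demands equal $z$. This has probability at least $c$: by Berry–Esseen when $M(z)$ is large, and by considering the event that all these demands equal $1$ otherwise. The regret is then $\bar q(1-z)/(2\sqrt{1+M(z)})$. Hence $\mathsf{Reg}_q\ge cW$.

For the tail bound we use $1-Q(u)\le W\sqrt{1+m(u)}$.

*Ordering too little.* The set $\{u\le q:\phi(u)>LW\}$ is empty or has the form $(0,a]$. In the latter case, (3) gives $(q-a)\sqrt{1+m(a)}>L$. By (8) and Chebyshev's inequality,
$$\mathbb P(T\le a)=\mathbb P(S_m(a)\le\bar q)\le C/L^2.$$

*Ordering too much.* For $u>q$, (3) and the monotonicity of $m$ give
$$\phi(u)\le W\int_q^u\sqrt{1+m}\le2W\int_q^{u\wedge v}\sqrt{1+m}.$$
The event $\{T>q,\ \phi(T)>LW\}$ is therefore empty or contained in $\{T>b\}$, where $b<v$ solves $\int_q^b\sqrt{1+m}=L/2$. Let $p=\mathbb P(T>b)$, and assume $p>0$. For every $u\in(q,b]$, (8) gives
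$$p\le\mathbb P(S_m(u)>\bar q)\le\frac C{(u-q)^2(1+m(q))}+\frac C{(u-q)(1+m(u))}.$$
Each such $u$ therefore satisfies
$$u-q\le\frac C{\sqrt{p(1+m(q))}}\qquad\text{or}\qquad\sqrt{1+m(u)}\le\frac C{\sqrt{p(u-q)}}.$$
The integral of $\sqrt{1+m}$ over either set is at most $C/\sqrt p$. Thus $L\le C/\sqrt p$. ∎

### C.2 Proof of Proposition 3

Let $\mathcal B$ contain $v$, the multiples of $\delta$, and every point at which $m$ drops to a value at most $\delta^{-28}$.

Set $\Lambda=\delta^{-4}$, and let $s$ be the smallest point of $[0,t]$ with $\int_s^tm\le\Lambda$. Let $\mathcal B_t$ contain $s$, $t$, and points dividing $(s,t]$ into at most $\delta^{-9}$ intervals, on each of which $\int m\le\delta^5$.

If $t>v$ and $m(v)>1/\delta$, then $m'(v)>1/\delta$ by (R1). Applying (8) at $v$ shows that both probabilities in the proposition are at least $1-C\delta$. We may therefore assume that $m\le1/\delta$ on $(v,t]$, an interval that may be empty. This implies $s<v$.

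Write $S_m(t)=S_m(s)\Theta_m$, where $\Theta_m$ is the product over events in $(s,t]$.

*Step 1: The laws of $\Theta_m$ and $\Theta_{m'}$ are within $C\delta$ in total variation.*

Define the *record* of a cell to be the chronological list of pairs $(i,m(U_i))$ for its events. Let $A=\{i:U_i>s\}$. At an event $(i,h)$ after $s$, the value of $Y$ is the number of $j\in A$ with $j\le h$ that do not appear earlier in the records. Thus $\Theta_m$ is a function of $A$ and the records, and this function is the same for every profile.

Consider a cell $I$ in $(s,t]$ with left endpoint $\alpha$. Condition on $A$, the earlier records and the earlier roundings. Only indices $i\le m(\alpha+)$ with $U_i>\alpha$ can have an event in $I$. By (R1), the conditioning determines this set in the same way under both profiles. Its members have conditionally independent uniform times in $(\alpha,1)$.

If $m$ is constant on $I$, the two conditional laws of the record coincide. Otherwise $\alpha<v$, by the choice of $\mathcal B$. Put $\lambda_I=\int_Im/(1-\alpha)$. By (R2), the conditional expected number of events is at most $\lambda_I$ for every rounding. Two or more events therefore have probability at most $\lambda_I^2/2$.

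For an eligible index $i\le h$, the probability that the record is exactly $(i,h)$ lies in
$$[1-\lambda_I,\,1]\cdot\frac{|\{u\in I:m(u)=h\}|}{1-\alpha}.$$
By (R3), the same interval contains this probability under $m'$, after averaging over the rounding of $I$. The upper endpoints sum over $(i,h)$ to at most $\lambda_I$. The two conditional laws are consequently within $2\lambda_I^2$ in total variation.

Coupling the cells successively gives total error at most $2\sum_I\lambda_I^2\le C\delta^5\Lambda=C\delta$, where the sum is over cells on which $m$ is not constant. This proves the claim of Step 1.

If $s=0$, the proposition follows. Assume $s>0$, and let $k=m(s)\ge\Lambda$. Then
$$m\ge k\text{ on }(0,s],\qquad m\le k\text{ on }(s,1),\qquad\int_s^tm=\Lambda,\qquad m\le1/\delta\text{ on }(v,t].\tag{10}$$
By (R1) and (R2), every realization of $m'$ also satisfies (10), with the same $s$ and $k$.

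*Step 2: Anti-concentration.* We claim that every profile satisfying (10) obeys
$$\mathbb P\big(|\log(S_m(t)/\bar q)|\le L/k\big)\le CL\delta^2\qquad(L\ge1).\tag{11}$$

Let $E_i=\{u\in(s,t]:m(u)\ge i\}$, so that $\sum_i|E_i|=\Lambda$. For $i>1/\delta$, we have $E_i\subset(s,v]$, and $U_i>v$ implies that $i$ has no event by time $t$.

Generate each such $U_i$ as follows. With probability $(1-v)|E_i|$, a fair coin chooses between a uniform point of $E_i$ and a uniform point of $(v,1)$. Otherwise, draw from the residual law that makes $U_i$ uniform. That law exists because the first branch contributes density at most $1/2$.

The number $\nu$ of coins is a sum of independent Bernoulli variables with $\mathbb E\nu\ge(1-v)(\Lambda-1/\delta)\ge c\Lambda$. Condition on everything except the coin outcomes. Switching a coin to $E_i$ adds a factor at most $1-1/k$ to $S_m(t)$. It can only decrease $Y$ at the other events, so it cannot increase any other factor.

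The coin vectors in the event of (11) therefore contain no chain with more than $2L+1$ members, and so form a union of at most $2L+1$ antichains. By Sperner's theorem, each antichain has probability at most $\binom{\nu}{\lfloor\nu/2\rfloor}2^{-\nu}\le(1+\nu)^{-1/2}$. Finally,
$$\mathbb E\frac1{1+\nu}=\int_0^1\mathbb E\,y^\nu\,dy\le\int_0^1e^{-(1-y)\mathbb E\nu}\,dy\le\frac1{\mathbb E\nu}.$$
Jensen's inequality proves (11).

Write $X\approx X'$ if, outside an event of probability $C\delta$,
$$e^{-C/(\delta k)}X\le X'\le e^{C/(\delta k)}X.$$
Note that $1/(\delta k)\le\delta^3$. Taking $L=C/\delta$ in (11) shows that
$$S_m(t)\approx X'\quad\Longrightarrow\quad\big|\mathbb P(S_m(t)\le\bar q)-\mathbb P(X'\le\bar q)\big|\le C\delta.\tag{12}$$

*Step 3: The case $k\le\delta^{-14}$.* Let $s_1\le s$ be the last point at which $m>\delta^{-28}$, or $0$ if there is none. By (R1), $m'=m$ after $s_1$. Using the same uniforms, the factors of the two estimates after $s_1$ coincide.

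Both profiles exceed $\delta^{-28}$ up to $s_1$. By (8), both $S_m(s_1)$ and $S_{m'}(s_1)$ are within $C\delta^{14}\le C/k$ of $1-s_1$ in $L^2$. Markov's inequality gives $S_m(t)\approx S_{m'}(t)$, and (12) completes this case.

*Step 4: The case $k>\delta^{-14}$.* We show that every profile satisfying (10) obeys
$$\mathbb P(S_m(t)\le\bar q)=\mathbb P\big((1-s)(1-\sigma_mZ_0)\Theta_m\le\bar q\big)+O(\delta),\tag{13}$$
where $Z_0$ is standard normal and independent of $\Theta_m$.

We first separate the late factors from most of the early data. Take independent uniforms $B_i$ on $(0,1)$ and $V_i$ on $(s,1)$. Set $U_i=B_i$ if $B_i\le s$, and $U_i=V_i$ otherwise. Define
$$\mathcal J=\{i:i\le\delta^2k\text{ or }V_i\in E_i\}.$$
This set depends only on $V$, and its expected size is at most $\delta^2k+C\Lambda\le C\delta^2k$.

Obtain $\tilde B$ from $B$ by independently resampling the coordinates outside $\mathcal J$. Let $\tilde\Theta$ and $\tilde Y$ be computed from $(\tilde B,V)$, which has the same law as $(B,V)$. The two data sets have the same events in $(s,t]$. At an event time $u$ with $m(u)\le\delta^2k$, they also have $Y(u)=\tilde Y(u)$.

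All other event times in $(s,t]$ are at most $v$. Given that a specified observation has an event at such a time $u$, the variable $Y(u)$ has law $1+\mathrm{Bin}(m(u)-1,1-u)$. For this law, $\mathbb E(Y-\mu)^2\le m(u)$ and $\mathbb EY^{-2}\le2/\mu^2$. Cauchy–Schwarz gives $\mathbb E|1/Y-1/\mu|\le Cm(u)^{-3/2}$. Summing over these events,
$$\mathbb E\sum\Big|\frac1Y-\frac1\mu\Big|\le C\Lambda(\delta^2k)^{-3/2}\le\frac Ck.$$
The same bound holds for $\tilde Y$. With probability at least $1-C\delta$, both sums are at most $1/(\delta k)$. In that case $Y,\tilde Y\ge2$ at these events. Since $\log(1-y)$ is $2$-Lipschitz on $[0,1/2]$, we conclude that $\Theta_m\approx\tilde\Theta$.

We next approximate the early factors. The variable $\xi_i$ of Lemma 3 is a function of $B_i$. Put
$$a=\sum_{i\in\mathcal J}\xi_i,\qquad\sigma_1^2=\sum_{i\notin\mathcal J}\operatorname{Var}\xi_i.$$
Because $\mathcal J$ is independent of $B$, (9) gives
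$$\mathbb Ea^2=\mathbb E(\sigma_m^2-\sigma_1^2)\le C\delta^2\sigma_m^2.\tag{14}$$
Conditioning on $(\tilde B,V)$ fixes $a$, $\sigma_1$ and $\tilde\Theta$. The variables $\xi_i$ with $i\notin\mathcal J$ remain independent with their original laws.

The mean central limit theorem (Goldstein, 2010) states that a sum of independent centered variables $\xi_i$ with total variance $\sigma_1^2>0$ is within $L^1$-Wasserstein distance $\sum_i\mathbb E|\xi_i|^3/\sigma_1^2$ of $N(0,\sigma_1^2)$. Here this bound is at most $C/k$, and the case $\sigma_1=0$ is trivial. On an extended probability space there is thus a standard normal $Z_0$, independent of $(\tilde B,V)$, such that
$$\mathbb E\Big|\frac{S_m(s)}{1-s}-(1-a-\sigma_1Z_0)\Big|\le\frac Ck.$$
By (8), $S_m(s)/(1-s)\ge1/2$ with probability at least $1-C/k$. Hence
$$S_m(t)\approx(1-s)(1-a-\sigma_1Z_0)\tilde\Theta.$$

By Pinsker's inequality, the total variation distance between $N(a,\sigma_1^2)$ and $N(0,\sigma_m^2)$ is at most $C(|a|/\sigma_m+|1-\sigma_1^2/\sigma_m^2|)$. Its expectation is $O(\delta)$ by (14). Together with (12), this proves (13).

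Finally, apply (13) to $m$ and to each realization of $m'$. Cells have length at most $\delta$, so (R2) gives $\sigma_{m'}^2=(1+O(\delta))\sigma_m^2$. The Gaussian bound just used lets us replace $\sigma_{m'}$ by $\sigma_m$ at cost $O(\delta)$. Averaging over the rounding and applying Step 1 completes the proof. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** By (2), it suffices to approximate a finitely supported $F$. We may assume that $1/\epsilon$ is a large integer. Set $\delta=\epsilon^2$ and $\theta_j=j\epsilon W$ for $1\le j\le\epsilon^{-2}$.

The function $\phi$ is a left-continuous step function on $(0,1)$. It is nonincreasing up to $q$ and nondecreasing on $[q,1]$. Therefore
$$\{\phi>\theta_j\}=(0,a_j]\cup H_j,$$
where $0\le a_j<q$, and $H_j$ is empty, equals $(b_j,1]$ with $q\le b_j<1$, or equals $\{1\}$. In the last case put $b_j=1$, and interpret $Q(b_j+)$ and $\phi(b_j+)$ as the values at $1$. For the nonempty pieces,
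$$\{T\le a_j\}=\{S_m(a_j)\le\bar q\},\qquad\{T\in H_j\}=\{S_m(b_j)>\bar q\}.$$

Round $F$ using as cell endpoints $q$, the set $\mathcal B$, and all the corresponding sets $\mathcal B_{a_j}$ and $\mathcal B_{b_j}$. The distribution $F'$ has $O(\delta^{-28}+\epsilon^{-2}\delta^{-9})=O(\epsilon^{-56})$ support points.

If $u\le a_j$, then (R1) and (R2) give
$$\phi'(u)\ge\int_{a_j}^q\big(Q'(r)-Q(a_j)\big)\,dr=\phi(a_j)>\theta_j.$$
If $u\in H_j$, they give
$$\phi'(u)\ge\int_q^{b_j}\big(Q(b_j+)-Q'(r)\big)\,dr=\phi(b_j+)>\theta_j.$$
Proposition 3 now yields $\mathbb P(\phi'(T')>\theta_j)\ge\mathbb P(\phi(T)>\theta_j)-C\delta$. Summing over $j$ and applying both parts of Lemma 2,
$$\begin{aligned}
\mathbb E\,\rho_q(F')&\ge\epsilon W\sum_j\mathbb P(\phi(T)>\theta_j)-C\epsilon W\\
&\ge\mathbb E\min\{\phi(T),W/\epsilon\}-C\epsilon W\\
&\ge\rho_q(F)-C\epsilon\,\mathsf{Reg}_q(\boldsymbol x).
\end{aligned}$$
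Some realization of $F'$ does at least as well as this average. Taking the supremum over $F$ and rescaling $\epsilon$ proves the theorem. ∎

**Proof of Corollary 1.** Take $N$ from Theorem 3 with accuracy $\epsilon/2$, and let $1/\eta$ be an integer. Given an $N$-point distribution, round each support point up to the nearest element of $\{x_1,\dots,x_n\}\cup\{0,\eta,\dots,1\}$. This preserves the profile, so by (3) it changes regret by at most $\eta$. Next round the probabilities to multiples of $\eta$, changing the distribution by at most $N\eta$ in total variation. By (1), this changes regret by at most $(n+2)N\eta$.

Lemma 2 gives $\mathsf{Reg}_q\ge c/\sqrt{n+1}$. A choice of $\eta$ of order $\epsilon/(Nn^{3/2})$ therefore makes the total rounding error at most $(\epsilon/2)\mathsf{Reg}_q$. For fixed $\epsilon$, there are polynomially many rounded distributions.

To evaluate one of them, group the observations into at most $N+1$ classes according to which support points they can observe uncensored. The KM order depends only on how many demands in each class equal each support point. There are $(n+1)^{O(N^2)}$ such tables of counts, each with a product-multinomial probability. Thus each candidate's regret can be computed exactly in polynomial time, and the algorithm returns the best candidate. ∎
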